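\documentclass[12pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{definition}{\sc Definition}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}
\def\ci{\perp\!\!\!\perp}
\def\pa{\mathrm{pa}}

\begin{document}

\title{A short proof of identifiability for conditional DAG models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the identifiability theorem of Oates, Smith and Mukherjee for conditional DAG models. In these models each primary variable has a known secondary parent, and the secondary variables may be dependent. The theorem says that, under partial Markov and faithfulness conditions, the graph on the primary variables is determined by the joint distribution but not by the distribution of the primary variables alone. For the first claim we write down one conditional independence statement on which two given graphs disagree. For the second we take the secondary variables to be copies of the primary ones. Both arguments work directly from the definitions. We also obtain a consistent estimator from any partially locally consistent score, and show that the maximiser of such a score need not be consistent.

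\medskip\noindent
\emph{Keywords:} conditional DAGs, identifiability, conditional independence, causal structure
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a directed acyclic graph (DAG) on primary variables $Y=(Y_1,\dots,Y_p)$ when each $Y_i$ has an observed secondary cause $X_i$. For instance, $Y_i$ may be the level of a phosphorylated protein and $X_i$ the total level of that protein. \citet{OSM} introduced conditional DAG (CDAG) models for this setting. Their main result, Theorem 1 of that paper, is that the DAG can be identified from the law of $(X,Y)$ but not from the law of $Y$. Its Markov and faithfulness hypotheses are ``partial'': they concern only statements of the form $X_i\ci Y_j\mid X_j,(Y_k)_{k\in C}$. (Our numbering and comments refer to the arXiv version. We have not checked them against the journal version.)

The original proof compares two graphs on three separation statements, with separate cases for an absent and a reversed edge. One of the three statements can fail (Section \ref{results}), and the negative half of the theorem is argued informally. Our proof of the positive half uses one statement and no cases. If $i$ is a parent of $j$ in $G$ but not in $H$, condition on the parents of $j$ in $H$. Then $H$ declares $X_i$ and $Y_j$ independent, while in $G$ the path $X_i\to Y_i\to Y_j$ remains open.

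The other established route to results of this kind uses the theorem of \citet{VP} that Markov equivalent DAGs have the same skeleton and v-structures. An auxiliary parent creates v-structures, and these orient edges. This idea appears in \citet{Neto} for genetic loci and in \citet{Yang} for intervention nodes; \citet{Mooij} give a general framework with dependent auxiliary variables. That route first finds the skeleton from independences between pairs of primary variables, and the partial hypotheses do not cover these. We need neither the skeleton nor the equivalence theorem.

The ingredients of our proof are familiar. Separating a node by its parents is the usual argument for the local Markov property \citep{LDLL,VP}. The closest earlier statement is Remark 3 of \citet{OSM}, which asserts a criterion for a missing edge in terms of subsets of the parent set, as a by-product of their three-statement argument. Instances of our Lemma \ref{parents} are also used, without verification, in the proof of their Theorem 2. The contribution here is to prove these facts directly and to observe that applying them at the \emph{competing} graph's parent set is the entire argument. Our proof of the negative half makes exact their intuition that the secondary variables can account for association among the primary ones.

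Section \ref{methods} gives the definitions, the proof and a consequence for estimation. Section \ref{results} examines the original arguments on a three-node example.

\section{Methodology}\label{methods}

\subsection{The framework of conditional DAG models}

The definitions are those of \citet{OSM}. Let $V=\{1,\dots,p\}$ with $p\ge2$; for $p=1$ there is only one DAG. The primary node $v_i$ represents $Y_i$ and the secondary node $w_i$ represents $X_i$. For $C\subseteq V$ write $v_C=(v_k)_{k\in C}$ and $Y_C=(Y_k)_{k\in C}$. For a DAG $G$ on the primary nodes, $\pa_G(j)\subseteq V\setminus\{j\}$ indexes the parents of $v_j$. Every node counts as its own ancestor.

\begin{definition}[CDAG]
The CDAG $\overline G$ consists of $G$, the nodes $w_1,\dots,w_p$ and the edges $w_i\to v_i$ for $i\in V$.
\end{definition}

\begin{definition}[$c$-separation]
Given disjoint node sets $A,B,D$, form an undirected graph $U$ as follows. Restrict $\overline G$ to the ancestors of $A\cup B\cup D$. In this subgraph, join any two parents of a common child (moralisation), drop all directions, and join any two secondary nodes. We write $A\ci B\mid D\;[\overline G]$ if every path in $U$ from $A$ to $B$ meets $D$.
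\end{definition}

Keeping the non-ancestral secondary nodes in $U$ would change nothing, since their neighbours are all secondary and hence already joined to each other.

A \emph{query} is a triple $(i,j,C)$ with $i\ne j$ in $V$ and $C\subseteq V\setminus\{i,j\}$. We say that $G$ \emph{separates} the query if $w_i\ci v_j\mid w_j,v_C\;[\overline G]$.

\begin{lemma}[Parent sets]\label{parents}
Let $(i,j,C)$ be a query.
\begin{enumerate}[(a)]
\item If $i\in\pa_G(j)$, then $G$ does not separate it.
\item If $C=\pa_G(j)$, then $G$ separates it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The path $w_i-v_i-v_j$ lies in $U$ and avoids $w_j,v_C$.

(b) The nodes of $U$ are $w_i$ and the ancestors of $v_j$. By acyclicity none is a child of $v_j$, so moralisation adds no edge at $v_j$. The only neighbours of $v_j$ in $U$ are therefore its parents $w_j,v_C$.
\end{proof}

\subsection{Identifiability of CDAGs}

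\begin{definition}[Partial Markov and partial faithfulness]
Consider, for all queries $(i,j,C)$, the equivalence
\begin{equation}\label{compat}
G\text{ separates }(i,j,C)\quad\Longleftrightarrow\quad X_i\ci Y_j\mid X_j,Y_C.
\end{equation}
The law of $(X,Y)$ is \emph{partially Markov} with respect to $G$ if $\Rightarrow$ always holds, and \emph{partially faithful} if $\Leftarrow$ always holds. If it is both, we call it \emph{compatible} with $G$.
\end{definition}

\begin{theorem}[Identifiability; \citealp{OSM}]\label{main}
Suppose the law of $(X,Y)$ is compatible with an unknown DAG $G$.
\begin{enumerate}[(i)]
\item $G$ is not identifiable from the law of $Y$: no function of that law returns $G$ in all such cases.
\item $G$ is identifiable from the law of $(X,Y)$: no other DAG is compatible with that law.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The edgeless DAG separates every query, because $w_j$ is the only neighbour of $v_j$. If $X$ is replaced by $Y$, every independence in \eqref{compat} holds, because $Y_j$ is conditioned upon. So, whatever the law of $Y$, the law of $(Y,Y)$ is compatible with the edgeless DAG. A function as in (i) would therefore always return the edgeless DAG, and this is wrong whenever $G$ has an edge, as in Example \ref{edge} below.

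(ii) Suppose $H$ is also compatible and $i\in\pa_G(j)\setminus\pa_H(j)$. By Lemma \ref{parents}, the query $(i,j,\pa_H(j))$ is separated by $H$ and not by $G$. This contradicts \eqref{compat}. Hence every edge of $G$ is in $H$, and by symmetry $G=H$.
\end{proof}

The following example serves only to show that, for every $p\ge2$, the hypothesis can be met by a graph with an edge.

\begin{example}[One edge]\label{edge}
Let $G$ have the single edge $v_1\to v_2$. With $\alpha,\beta,\epsilon$ independent standard normal, put
\[
X_1=\alpha,\quad X_2=\beta,\quad Y_1=X_1+\epsilon,\quad Y_2=X_2+Y_1,\qquad X_k=\alpha+\beta,\quad Y_k=0\quad(k\ge3).
\]
Both sides of \eqref{compat} fail for two kinds of query.
\begin{itemize}
\item If $j=2$ and $1\notin C$, then $w_i$ reaches $v_2$ along $w_1-v_1-v_2$. We condition on $\beta$, and the conditional covariance of $X_i$ and $Y_2$ is $1$.
\item If $j=1$ and $2\in C$, then $w_i$ reaches $v_1$ along the moral edge $w_2-v_1$. We condition on $\alpha$ and $\beta+\epsilon$, and the conditional covariance of $X_i$ and $Y_1$ is $-1/2$.
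\end{itemize}
For every other query both sides hold. All neighbours of $v_j$ in $U$ are conditioned upon. If $j\ne1$, then $Y_j$ is a function of $X_j,Y_C$. If $j=1$, we condition on $\alpha$, after which $X_i$ depends only on $\beta$ and $Y_1$ only on $\epsilon$.
\end{example}

This completes the proof of Theorem \ref{main}.

\begin{remark}[Recovering the graph]\label{least}
By Lemma \ref{parents} and \eqref{compat}, $\pa_G(j)$ is the least set $C\subseteq V\setminus\{j\}$, under inclusion, such that $X_i\ci Y_j\mid X_j,Y_C$ for all $i\notin C\cup\{j\}$. This resembles the description of parents in invariant causal prediction \citep{PBM}. The query used in (ii) also shows that distinct DAGs have distinct sets of $c$-separations, which is Lemma 1 of \citet{OSM}.
\end{remark}

\begin{remark}[Perfect laws]\label{perfect}
Assumption 1 of \citet{OSM} can be read as requiring the law to be \emph{perfect} for $G$, meaning that its conditional independences are exactly the $c$-separations of $\overline G$. Part (ii) covers this case, since perfect laws are compatible. Part (i) also survives the restriction, by the same copying device: \emph{any two DAGs $G,H$ have perfect laws with the same primary marginal.}

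First, perfect laws exist. Following \citet{OSM}, add to $\overline G$ a common parent $z$ of all secondary nodes. In a DAG, $d$-separation is separation in the moralised ancestral subgraph \citep{LDLL}. There the path $w_k-z-w_l$ plays the role of the edge $w_k-w_l$ of $U$, so $d$-separation among the original nodes is $c$-separation. Every DAG has a law whose conditional independences are exactly its $d$-separations \citep{GP}. Take such a law and marginalise $z$.

Now let $(X,Y)$ and $(X',Y')$ be independent, and perfect for $G$ and $H$ respectively. Use the pairs $(Y_k,Y'_k)$ as primary variables and $(X_k,Y'_k)$ as secondary variables; pairs may be coded as real numbers if desired. (Pairing independent systems is the product construction of Geiger and Pearl.) Conditional laws factorise over the two components, so an independence holds in the paired system if and only if it holds in both $(X,Y)$ and $(Y',Y')$.

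Suppose $A\ci B\mid D\;[\overline G]$. If $A$ and $B$ contained nodes with indices $k$ and $l$ such that $w_k,w_l\notin D$, these nodes would be connected through $w_k$ and $w_l$, avoiding $D$. So in one of $A,B$, every index $k$ has $w_k\in D$. In the system $(Y',Y')$ the variables of that set are then conditioned upon, and the independence is trivial. Hence the paired system is perfect for $G$. By symmetry, the same primary variables with secondary variables $(Y_k,X'_k)$ are perfect for $H$.
\end{remark}

\subsection{Estimating CDAGs from data}

Assume that the law of $(X,Y)$ is compatible with $G$, and let $S_n$ be a score on DAGs computed from $n$ observations. The next condition is Definition 8 of \citet{OSM}, which adapts the local consistency of \citet{Chickering}.

\begin{definition}[Partial local consistency]\label{plc}
The score is \emph{partially locally consistent} if the following holds whenever a DAG $K'$ arises from a DAG $K$ by adding an edge $v_i\to v_j$. With probability tending to one, $S_n(K')<S_n(K)$ if $X_i\ci Y_j\mid X_j,Y_{\pa_K(j)}$, and $S_n(K')>S_n(K)$ otherwise.
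\end{definition}

Let $K_{j,C}$ be the DAG whose edges are $v_k\to v_j$ for $k\in C$. Let $\widehat{\pa}(j)$ be a set $C\subseteq V\setminus\{j\}$ of least size such that
\[
S_n(K_{j,C\cup\{i\}})<S_n(K_{j,C})\quad\text{for all }i\notin C\cup\{j\}.
\]
Such a set exists, since $V\setminus\{j\}$ qualifies vacuously.

\begin{theorem}[Consistency]\label{consistent}
If $S_n$ is partially locally consistent, then with probability tending to one $\widehat{\pa}(j)=\pa_G(j)$ for all $j$.
\end{theorem}

\begin{proof}
There are finitely many queries. So, with probability tending to one, the displayed inequality holds for exactly those queries with $X_i\ci Y_j\mid X_j,Y_C$. Now apply Remark \ref{least}.
\end{proof}

\begin{remark}[Maximising the score]
Theorem 2 of \citet{OSM} asserts consistency of the global maximiser of $S_n$. Under Definition \ref{plc} this is false (Example \ref{score}). The proof given there conditions on the parents in the true graph. If the definition is altered to match, with $\pa_G(j)\setminus\{i\}$ in place of $\pa_K(j)$, the assertion follows from Lemma \ref{parents}. Starting from any $H\ne G$, delete the edges outside $G$ one at a time, and then add the missing edges of $G$ one at a time. Every intermediate graph is a subgraph of $H$ or of $G$, so it is acyclic. With probability tending to one, each deletion raises the score by (b) and each addition raises it by (a). There are finitely many $H$, so $G$ is the unique maximiser with probability tending to one.
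\end{remark}

\section{Results for a three-node chain}\label{results}

Let $G$ be $v_1\to v_2\to v_3$, and take any compatible law; one exists by Remark \ref{perfect}. Every query has $|C|\le1$, and we claim that
\begin{equation}\label{chain}
G\text{ separates }(i,j,C)\quad\Longleftrightarrow\quad C=\pa_G(j).
\end{equation}
One direction is Lemma \ref{parents}(b). For the other, let $C\ne\pa_G(j)$. If $j>1$, then $j-1\notin C$, so $w_i$ reaches $v_j$ along $w_{j-1}-v_{j-1}-v_j$. If $j=1$, then $C$ is nonempty, so $v_2$ lies in $U$ and $w_i$ reaches $v_1$ along the moral edge $w_2-v_1$.

\begin{example}[The three-statement argument]
The proof of Lemma 1 in \citet{OSM} asserts that an edge $v_i\to v_j$ implies $w_j\ci v_i\mid w_i\;[\overline G]$. For the edge $v_2\to v_3$ this says that $G$ separates $(3,2,\emptyset)$, contrary to \eqref{chain}. The statement of their lemma is nevertheless correct, by Remark \ref{least}.
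\end{example}

\begin{example}[An inconsistent maximiser]\label{score}
For every $n$ put $S_n(K)=\sum_{j=1}^3 s_j(\pa_K(j))$, where
\[
s_j(C)=\begin{cases}3&\text{if }C=\pa_G(j),\\ 10&\text{if }j=1\text{ and }C=\{2,3\},\\ |C|&\text{otherwise.}\end{cases}
\]
Adding an element to $C=\pa_G(j)$ lowers $s_j$ from $3$ to at most $2$. Adding an element to any other $C$ with $|C|\le1$ raises $s_j$ from $|C|$ to $|C|+1$, $3$ or $10$. By \eqref{compat} and \eqref{chain}, the score is partially locally consistent. Yet $S_n(G)=9$, while the DAG with edges $v_2\to v_1$ and $v_3\to v_1$ scores $10$. So $G$ is never the maximiser.
\end{example}

\section{Conclusions}

Identifiability of a CDAG rests on two facts: the parents of a node separate it from the secondary node of any non-parent, and an omitted parent leaves an open path of length two. Applied to the parent set of a competing graph, they give one query that tells the two graphs apart. Without the secondary variables, every law of $Y$ can be explained by the edgeless graph.

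The same two facts give a consistent node-by-node estimator from any partially locally consistent score. Example \ref{score} shows that global maximisation needs a further hypothesis. It is not evidence against the particular $g$-prior estimator of \citet{OSM}, which we have not analysed.

\end{document}
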